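# A DIRECT PROOF OF SYMMETRIC DUALITY FOR A CLASS OF MULTIOBJECTIVE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short, self-contained proof of the strong duality theorem of Yang, Wang, and Li for symmetric multiobjective programs with support functions. We keep their hypotheses: a definite weighted Hessian, linearly independent gradients, generalized convexity with sign conditions, and fixed weights in the dual. One square linear system replaces the nonsmooth Fritz John conditions. It yields one inequality, from which dual feasibility and equality of the objective values follow.

**Keywords and phrases.** Symmetric duality, proper efficiency, support function, feasible direction.

2020 Mathematics Subject Classification. Primary 90C29, 90C46.

**1. Introduction.** Symmetric duality goes back to Dorn [4] for quadratic programs and to Dantzig, Eisenberg, and Cottle [3] for nonlinear ones. Square root terms were admitted by Chandra, Craven, and Mond [1], and support functions by Mond and Schechter [9]. Several objectives were treated by Weir and Mond [10] and by Mond, Husain, and Durga Prasad [8]. Yang, Wang, and Li [11] proved a strong duality theorem for a multiobjective pair with support functions. For later second-order models, see, e.g., [6].

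The proof in [11] starts from a nonsmooth vector form of the Fritz John theorem, for which it cites [2]. It writes down twelve relations involving multipliers, subgradients, and normal cones, identifies the multipliers, and excludes the degenerate case. In this paper we prove the same theorem, [11, Theorem 3.3], without a multiplier rule or subdifferential calculus. The Hessian and independence hypotheses allow us to prescribe the first-order changes of all the objectives and of the gradient constraint at once. Moving along a line segment then gives inequality (3.3), and three substitutions in it produce the dual solution. We need only first-order Taylor expansion, linear algebra, and the existence of a minimum on a compact set.

We know of no earlier proof of the theorem along these lines, but the ingredients are classical. Strictly improving directions underlie the usual derivations of optimality conditions, and Lemma 2.1 is a standard separation fact; see [7] for both subjects. The weak duality argument is condensed from [11], and our check that the linear system is nonsingular corresponds to the computation (3.36)–(3.40) there. The passage from a weighted optimum to proper efficiency is due to Geoffrion [5]. Everything we use from these sources is proved below.

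**2. Notation and preliminaries.** For vectors, $x\ge y$ and $x>y$ mean that the inequality holds in every component. We write $e=(1,\dots,1)^T\in R^k$, and $\|\cdot\|$ is the Euclidean norm.

Consider a program with $k$ objectives, all to be minimized or all to be maximized. A feasible point is *weakly efficient* if no feasible point is strictly better in every objective. It is *efficient* if every feasible point that improves one objective worsens another. It is *properly efficient* if there is $M>0$ such that every feasible point that improves one objective by $\alpha>0$ worsens some other objective by at least $\alpha/M$. Each of these properties implies the preceding one.

A differentiable function $\phi$ is *$\eta$-convex at $u$* if $\phi(x)-\phi(u)\ge\eta(x,u)^T\nabla\phi(u)$ for all $x$. It is *$\eta$-pseudoconvex at $u$* if $\phi(x)\ge\phi(u)$ whenever $\eta(x,u)^T\nabla\phi(u)\ge0$. The concave versions are obtained by applying these definitions to $-\phi$.

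For a nonempty compact convex set $K\subset R^n$, put $s(x\mid K)=\max_{q\in K}x^Tq$. As a maximum of linear functions, $s(\cdot\mid K)$ is convex and subadditive, and it vanishes at $0$.

**LEMMA 2.1.** *Let $K\subset R^n$ be nonempty, compact, and convex. If $s(x\mid K)\ge0$ for all $x\ge0$, then $K$ contains a vector $q\ge0$.*

**PROOF.** Let $q^-$ have components $\max(-q_j,0)$. The function $q\mapsto\frac12\|q^-\|^2$ is differentiable, with gradient $-q^-$. Let $q$ minimize it on $K$, and put $x=q^-\ge0$. Differentiating along the segment from $q$ to any $q'\in K$ gives $x^T(q'-q)\le0$. Hence $0\le s(x\mid K)=x^Tq=-\|x\|^2$, so $q^-=0$. $\square$

**3. Symmetric duality.** For $1\le i\le k$, let $f_i:R^n\times R^m\to R$ be twice differentiable, and let $C_i\subset R^n$ and $D_i\subset R^m$ be nonempty compact convex sets. The programs of [11] are as follows.

Primal (VP), in the variables $P=(x,y,\lambda,z)$ with $z=(z_1,\dots,z_k)$: minimize the vector $F(P)$ with components
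$$F_i(P)=f_i(x,y)+s(x\mid C_i)-y^Tz_i$$
subject to

- (1) $g(P):=\sum_i\lambda_i(\nabla_yf_i(x,y)-z_i)\le0$,
- (2) $y^Tg(P)\ge0$,
- (3) $z_i\in D_i$ for all $i$,
- (4) $\lambda>0$, $\lambda^Te=1$, $x\ge0$.

Dual (VD), in the variables $Q=(u,v,\lambda,w)$ with $w=(w_1,\dots,w_k)$: maximize the vector $G(Q)$ with components
$$G_i(Q)=f_i(u,v)-s(v\mid D_i)+u^Tw_i$$
subject to

- (5) $\sum_i\lambda_i(\nabla_xf_i(u,v)+w_i)\ge0$,
- (6) $u^T\sum_i\lambda_i(\nabla_xf_i(u,v)+w_i)\le0$,
- (7) $w_i\in C_i$ for all $i$,
- (8) $\lambda>0$, $\lambda^Te=1$, $v\ge0$.

The theorems below carry the same numbers as their counterparts in [11].

**THEOREM 3.1** (weak duality). *Let $P$ and $Q$ be feasible for (VP) and (VD), with the same $\lambda$. Suppose that*
$$\phi=\sum_i\lambda_i\big(f_i(\cdot,v)+(\cdot)^Tw_i\big)\quad\text{is $\eta_1$-pseudoconvex at }u,$$
$$\psi=\sum_i\lambda_i\big(f_i(x,\cdot)-(\cdot)^Tz_i\big)\quad\text{is $\eta_2$-pseudoconcave at }y,$$
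*and that $\eta_1(x,u)+u\ge0$ and $\eta_2(v,y)+y\ge0$. Then*
$$\lambda^TF(P)\ge\lambda^TG(Q).\tag{3.1}$$
*In particular, $F(P)\le G(Q)$ forces $F(P)=G(Q)$.*

**PROOF.** By (5) and (6), $\eta_1(x,u)^T\nabla\phi(u)\ge-u^T\nabla\phi(u)\ge0$, so $\phi(x)\ge\phi(u)$. By (1) and (2), $\eta_2(v,y)^T\nabla\psi(y)\le-y^T\nabla\psi(y)\le0$, so $\psi(v)\le\psi(y)$. Therefore
$$\lambda^TF(P)\ge\psi(v)+\sum_i\lambda_ix^Tw_i=\phi(x)-\sum_i\lambda_iv^Tz_i\ge\lambda^TG(Q).\qquad\square$$

**THEOREM 3.2** (weak duality). *Theorem 3.1 remains true if the assumptions on $\phi$ and $\psi$ are replaced by the following: each $f_i(\cdot,v)+(\cdot)^Tw_i$ is $\eta_1$-convex at $u$, and each $f_i(x,\cdot)-(\cdot)^Tz_i$ is $\eta_2$-concave at $y$.*

**PROOF.** A positive combination of $\eta$-convex functions is $\eta$-convex, hence $\eta$-pseudoconvex. Apply this to $\phi$ and $-\psi$. $\square$

**THEOREM 3.3** (strong duality). *Let $P^0=(x_0,y_0,\lambda^0,z^0)$ be a properly efficient, or merely weakly efficient, solution of (VP). Suppose that*

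(i) *the matrix $H=\sum_i\lambda_i^0\nabla_{yy}f_i(x_0,y_0)$ is positive or negative definite;*

(ii) *the vectors $a_i=\nabla_yf_i(x_0,y_0)-z_i^0$, $1\le i\le k$, are linearly independent.*

*Then there is $w^0$ such that $Q^0=(x_0,y_0,\lambda^0,w^0)$ is feasible for (VD) and $G(Q^0)=F(P^0)$.*

*If, moreover, $\lambda=\lambda^0$ is fixed in (VD) and the hypotheses of Theorem 3.1 hold for $P^0$ and every feasible $Q$, then $Q^0$ is properly efficient for (VD).*

**PROOF.** Let $A$ be the $m\times k$ matrix with columns $a_i$, so that $g(P^0)=A\lambda^0$. Put $b_i=\nabla_xf_i(x_0,y_0)$.

*Step 1: the basic inequality.* Take any $x\ge0$ and $z_i\in D_i$, and define $c\in R^k$ by
$$c_i=b_i^T(x-x_0)+s(x\mid C_i)-s(x_0\mid C_i)-y_0^T(z_i-z_i^0).\tag{3.2}$$
We claim that
$$c^T\lambda^0+y_0^Tp\ge0\qquad\text{for all }p\in R^m,\ p\ge0.\tag{3.3}$$

By continuity, it suffices to treat $p>0$. Suppose that the left side equals $-2\varepsilon<0$. For $h\in R^m$ and $\mu\in R^k$, put
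$$P_t=P^0+t\,(x-x_0,\ h,\ \mu,\ z-z^0).$$
The derivative of $g(P_t)$ at $t=0$ is $Hh+A\mu+r$, where $r$ is the contribution of $x-x_0$ and $z-z^0$ and does not depend on $(h,\mu)$. Choose $(h,\mu)$ to solve the square system
$$Hh+A\mu=-p-r,\qquad A^Th=-c-\varepsilon e.\tag{3.4}$$
This system is nonsingular. Indeed, $Hh+A\mu=0$ and $A^Th=0$ imply $h^THh=0$, so $h=0$ by (i), and then $\mu=0$ by (ii).

By (3.4), $h^TA\lambda^0-y_0^Tp=-c^T\lambda^0-\varepsilon-y_0^Tp=\varepsilon$. As $t\downarrow0$, first-order expansion, with the convexity of $s(\cdot\mid C_i)$ in the last line, gives
$$\begin{aligned}
g(P_t)&=g(P^0)-tp+o(t),\\
(y_0+th)^Tg(P_t)&=y_0^Tg(P^0)+t\varepsilon+o(t),\\
F_i(P_t)&\le F_i(P^0)+t(c_i+a_i^Th)+o(t)=F_i(P^0)-t\varepsilon+o(t).
\end{aligned}$$
Thus, for small $t>0$, the point $P_t$ satisfies (1) and (2), and $F(P_t)<F(P^0)$. Its $x$- and $z$-components are feasible by convexity, and its weights $\lambda^0+t\mu$ are positive. Dividing the weights by their sum preserves (1), (2), and the value of $F$. We obtain a feasible point that is strictly better than $P^0$ in every objective. This contradiction proves (3.3).

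*Step 2: three substitutions.* First, take $x=x_0$ and $z=z^0$ in (3.3). Then $y_0^Tp\ge0$ for all $p\ge0$, so $y_0\ge0$.

Second, take $x=x_0$ and $p=0$, and vary one $z_i$ at a time. Then $y_0^Tz_i\le y_0^Tz_i^0$ for all $z_i\in D_i$, that is,
$$y_0^Tz_i^0=s(y_0\mid D_i).\tag{3.5}$$

Third, take $z=z^0$ and $p=0$. The compact convex set $K=\sum_i\lambda_i^0(b_i+C_i)$ has support function $\sum_i\lambda_i^0(b_i^Tx+s(x\mid C_i))$, so (3.3) becomes
$$s(x\mid K)\ge s(x_0\mid K)\qquad\text{for all }x\ge0.$$
At $x=0$ this gives $s(x_0\mid K)\le0$. With subadditivity it also gives $s(x\mid K)\ge s(x+x_0\mid K)-s(x_0\mid K)\ge0$ for all $x\ge0$. By Lemma 2.1, there are $w_i^0\in C_i$ with $q=\sum_i\lambda_i^0(b_i+w_i^0)\ge0$. Now
$$0\le x_0^Tq\le s(x_0\mid K)\le0,$$
so equality holds throughout. Hence $Q^0$ satisfies (5)–(8). Furthermore,
$$\sum_i\lambda_i^0\big(s(x_0\mid C_i)-x_0^Tw_i^0\big)=s(x_0\mid K)-x_0^Tq=0.$$
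Every summand is nonnegative, so $x_0^Tw_i^0=s(x_0\mid C_i)$ for each $i$. Together with (3.5), this gives $G(Q^0)=F(P^0)$.

*Step 3: proper efficiency.* Let $Q$ be feasible for (VD) with $\lambda=\lambda^0$, and put $d=G(Q)-G(Q^0)=G(Q)-F(P^0)$. By (3.1), $d^T\lambda^0\le0$. Suppose that $d_i>0$, and let $d_j$ be the least component of $d$. Then $d_j<0$, and
$$0\ge d^T\lambda^0\ge\lambda_i^0d_i+(1-\lambda_i^0)d_j\ge\lambda_i^0d_i+d_j.$$
So objective $j$ worsens by at least $\lambda_i^0d_i$. Hence $Q^0$ is properly efficient, with $M=1/\min_i\lambda_i^0$. $\square$

**THEOREM 3.4** (strong duality). *Theorem 3.3 remains true with the hypotheses of Theorem 3.2 in place of those of Theorem 3.1.*

**PROOF.** Those hypotheses were used only to obtain (3.1). $\square$

**4. Special cases.** The reductions in (a) and (b) were noted in [11].

(a) Taking $C_i=\{0\}$ and $D_i=\{0\}$ for every $i$ gives the pair of Weir and Mond [10]. Here $K$ is a single point, so Lemma 2.1 is not needed.

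(b) For a symmetric positive semidefinite matrix $B$, the set $\{B^{1/2}\xi:\|\xi\|\le1\}$ has support function $(x^TBx)^{1/2}$. Sets $C_i$ and $D_i$ of this form give the programs with square root terms of [8] and, when $k=1$, those of [1].

(c) Conditions (i) and (ii) were used only to solve (3.4). In Theorems 3.3 and 3.4 they may therefore be replaced by the single condition that
$$\begin{pmatrix}H&A\\A^T&0\end{pmatrix}\quad\text{is nonsingular.}\tag{4.1}$$
This condition is strictly weaker. Take $k=n=1$, $m=2$, $C_1=\{0\}$, $D_1=\{0\}$, and $f_1(x,y)=x^2-y_1-y_2^2$. Constraint (2) reads $-y_1-2y_2^2\ge0$, so $f_1\ge0$ on the feasible set and the origin is optimal. There $H=\operatorname{diag}(0,-2)$ and $A=(-1,0)^T$, so (i) fails while (4.1) holds. The hypotheses of Theorem 3.1 are satisfied with $\eta_1(x,u)=x-u$ and $\eta_2(v,y)=v-y$.
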